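# Monitoring Future Fairness under Partial Observations: Rapidly Mixing Hidden Markov Models Are Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A runtime monitor can estimate the long-run fairness of an unknown partially observed Markov chain from one execution, given a bound on its mixing time. A long-run average, however, does not say how the next individuals will be treated. We show that the same bound suffices to learn the system's observable behavior efficiently, and hence to forecast it. For alphabet size $m$ and mixing time at most $\tau$, the law of $N$ consecutive observations can be learned to total variation error $\varepsilon$ from a single run in time $(2N/\varepsilon)^{m^{O(\tau)}}$. The number of hidden states may be infinite, and no rank, observability, or filter-stability condition is needed. The resulting monitor takes constant amortized time per observation, and its error decays polynomially, where known efficient predictors give logarithmic decay. The key is a structural theorem: windows of logarithmic length determine the law of long windows, with polynomial loss in accuracy. The exponent $m^{\Theta(\tau)}$ is optimal for this theorem and, under the noisy $k$-XOR hypothesis, for all polynomial-time monitors. If only the observations are assumed to mix, no polynomial rate is possible.

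## 1 Introduction

Runtime verification of algorithmic fairness treats a deployed decision-maker as an unknown random generator of events. A monitor watches one execution and reports confidence intervals for a measure of bias [1, 9]. Henzinger, Kueffner, and Mallik [11] extended this approach to partially observed Markov chains (POMC). Their model allows infinitely many hidden states, and the only quantitative information given to the monitor is a bound on the mixing time.

Their monitors estimate stationary expectations. To intervene in time, one needs a different quantity: the bias of the coming decisions, given everything observed so far. Cano, Henzinger, and Kueffner [5] formalized finite-horizon fairness and noted that the POMC monitor does not handle it. When the model is known, such forecasts follow from state estimation [22]. We ask whether they can be computed efficiently when only the mixing bound is known.

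There are two obstacles. First, learning hidden Markov models is cryptographically hard in general [16], and efficient algorithms typically assume that observations reveal enough about the state. Second, rapid mixing does not let the *observer* forget. Even if the chain mixes perfectly in two steps, a forecast with error $\varepsilon$ may need about $\varepsilon^{-2}$ past observations (Ex. 1). A table of all such histories has exponential size.

We answer the question positively. For POMCs with $m$ observation symbols and mixing time at most $\tau$, we prove the following.

1. **Short windows determine long windows** (Thm. 1). Let $\Delta_n$ be the total variation distance between the first $n$ observations of two such POMCs. Then $\Delta_N\le CN(\Delta_\ell+2^{-\ell})^c$ for all $\ell,N$, where $C$ and $1/c$ are at most $m^{O(\tau)}$.
2. **Polynomial-time learning** (Thm. 2). From one run we learn an automaton whose law on words of length $N$ is $\varepsilon$-close to the stationary law, in time $(2N/\varepsilon)^{m^{O(\tau)}}$.
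3. **A predictive monitor** (Thm. 3). Its confidence intervals at time $t$ have radius $O(t^{-c'})$, with $c'=m^{-O(\tau)}$. It uses constant amortized time per observation and does not need a stationary start.
4. **Matching limits** (Thms. 4 and 5). The exponential dependence of these exponents on $\tau$ is necessary, unconditionally for the first result and under a standard hardness hypothesis for the other two. It is also essential that the *hidden* chain mixes.

The exponents are large, so these results establish what is possible in polynomial time rather than provide a practical tool. All proofs are in the appendices.

### 1.1 Related Work

The closest monitoring results are [11] and its time-uniform extension [10], both for stationary properties. Monitoring by state estimation [22] assumes a known model. Skurka et al. [21] learn models for monitoring and prove convergence to an ideal monitor.

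Hidden Markov models can be learned in polynomial time under rank conditions [12, 16], or under further conditions with access to conditional samples [13]. Observability gives filter stability and quasi-polynomial algorithms [7]. Our class satisfies none of these conditions. The *parameters* of rapidly mixing models can be statistically unlearnable [19], and we do not try to recover them.

Without structural conditions, Sharan et al. [20] show that the last $\ell$ observations give average prediction error $\sqrt{I/\ell}$, where $I$ is the mutual information between past and future. On our class this leads to error $O(1/\sqrt{\log t})$ after $t$ observations. Han, Jiang, and Wu [8] obtain the optimal Kullback–Leibler risk for $k$ hidden states in time $t^{O(k^2+km)}$. Their polynomial-time estimator for unrestricted $k$ again has a logarithmic rate. To our knowledge, no efficient algorithm with a polynomial rate was known under a mixing bound alone.

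Classically, two models with $k$ states are equivalent if they agree on words of length $2k-1$ [17]. Thm. 1 is a robust counterpart in which the mixing time replaces the number of states.

Several of our tools have classical sources. Lem. 1 adapts the quasi-compactness of Doeblin chains [23], and Lem. 2 iterates a covering as in dimension bounds for attractors [15]. The learner uses layered state merging, following Ron, Singer, and Tishby [18], with Thm. 1 replacing their assumption that states are distinguishable. Lem. 3 follows the entropy arguments of [3, 8, 20]. Parity problems were embedded in hidden Markov models in [16, 20], using chains that keep a position counter. Our embedding has to mix rapidly. Thm. 5 is in the spirit of the separation between 1-dependent processes and block factors [4].

## 2 Preliminaries

### 2.1 Notation

Vectors are rows, operators act on the right, and $\|\cdot\|$ is the $\ell_1$-norm. We write $\mathrm{TV}$ for total variation distance and $W_{i..j}$ for $W_i\ldots W_j$. The constants in $m^{O(\tau)}$ and $m^{\Omega(\tau)}$ are absolute. For two laws $P,P'$ of a pair $(Y,Z)$, the triangle inequality gives

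$$\mathbb E_{Y\sim P}\,\mathrm{TV}\big(P(\cdot\mid Y),P'(\cdot\mid Y)\big)\le 2\,\mathrm{TV}(P,P'), \tag{1}$$

however $P'(\cdot\mid y)$ is defined when $P'(y)=0$.

### 2.2 Partially Observed Markov Chains

A POMC consists of a countable state set $Q$, a transition matrix $M$, an initial distribution $\lambda$, a finite alphabet $\Sigma$ of size $m\ge2$, and a labeling $o\colon Q\to\Sigma$. The hidden path is $X_0\sim\lambda,X_1,\ldots$, and the observations are $W_t=o(X_t)$ for $t\ge1$. Random emissions are covered by including the emitted symbol in the state.

**Assumption 1.** There is a stationary distribution $\pi$ with $\mathrm{TV}(M^\tau(q,\cdot),\pi)\le1/4$ for all $q\in Q$, where $\tau\ge1$ is a known integer.

We write $\mathcal C(m,\tau)$ for this class, with arbitrary initial distributions. A standard consequence [14, Sec. 4.5] is

$$\mathrm{TV}(M^t(q,\cdot),\pi)\le2^{-\lfloor t/\tau\rfloor}. \tag{2}$$

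For $w\in\Sigma^n$, let $K_w(q,q')=\mathbb P(W_{1..n}=w,\,X_n=q'\mid X_0=q)$. Then $K_{uv}=K_uK_v$, and $\sum_{w\in\Sigma^n}\|xK_w\|\le\|x\|$ for every $x\in\ell_1(Q)$. If $X_0\sim x$, the word $w$ has probability $\|xK_w\|$, and the *belief* after it is $x^w=xK_w/\|xK_w\|$.

### 2.3 Automata

An *automaton of depth $N$* has finitely many states, arranged in layers $0,\ldots,N$, with one state in layer $0$. Each state outside the last layer has a distribution on $\Sigma$ and, for each symbol, one successor in the next layer. The automaton defines a law on $\Sigma^N$. After a prefix has been read, the current state determines the conditional law of the remaining symbols.

## 3 Monitoring Future Fairness

The bounded specification expressions (BSE) of [11] combine *atoms* by arithmetic operations. After scaling, an atom of arity $n$ is a function $f\colon\Sigma^n\to[-1,1]$. In [11] its value is its stationary expectation. We instead consider its *forecast*

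$$\varphi_t(f)=\mathbb E\big[f(W_{t+1..t+n})\mid W_{1..t}\big].$$

For example, demographic parity now compares the chances of the next applicant in the two groups, given the history.

The definition in [5] also conditions on hidden quantities, which cannot be identified in our class. A chain that draws a fair bit one step before showing it produces the same observations as a fair coin, although its state predicts the next bit.

### 3.1 Role of the Observed History

**Example 1.** A hidden sign $B_t$ says which of two groups is currently favored. The observation is $(\kappa_t,y_t)$, where $\kappa_t$ is a uniform sign and the decision $y_t\in\{\pm1\}$ has mean $\theta B_{t-1}$. The hidden sign is updated by $B_t=B_{t-1}\kappa_t$. This POMC is exactly stationary after two steps, and its long-run bias is zero.

An observer can undo the flips $\kappa_t$ and so eventually infers $B_t$. The forecast of the next decision therefore approaches $\theta B_t$. If $\theta=1/(4\sqrt\ell)$, Pinsker's inequality shows that any guess of $B_t$ from the last $\ell$ observations is wrong with probability at least $1/4$. Forecasts from $\ell$ observations thus have error $\Omega(\ell^{-1/2})$.

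Our monitor uses short windows to decide which histories to merge, but its automaton carries information over much longer periods.

### 3.2 Problem Statement

**Problem 1 (Predictive monitoring).** Given $m,\tau$, an atom $f$, and $\delta\in(0,1)$, design a monitor that maps $W_{1..t}$ to an interval $I_t$ such that

$$\mathbb P\big(\varphi_t(f)\in I_t\big)\ge1-\delta$$

for every $t$ and every POMC in $\mathcal C(m,\tau)$.

As in [11], the guarantee holds at each time separately. We want both the radius of $I_t$ and the computation time to be small.

## 4 Short Windows Determine Long Windows

We begin with an operator form of the mixing assumption. Throughout, $b=4\tau$ and $D=1024\,m^{2b}$.

**Lemma 1.** *For every POMC in $\mathcal C(m,\tau)$ there are decompositions $K_a=F_a+E_a$, for $a\in\Sigma^b$, into linear operators on $\ell_1(Q)$ such that each $F_a$ has rank at most $D$ and $\sum_a\|xE_a\|\le\|x\|/4$ for all $x$.*

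**Theorem 1.** *There are $C,c>0$, depending only on $m,\tau$ and satisfying $C,1/c\le m^{O(\tau)}$, with the following property. Take two POMCs in $\mathcal C(m,\tau)$ over the same alphabet, and let $\Delta_n$ be the total variation distance between their laws of $W_{1..n}$. Then for all $\ell,N\ge1$,*

$$\Delta_N\le C\,N\,\big(\Delta_\ell+2^{-\ell}\big)^{c}.$$

For fixed $m$ and $\tau$, atoms of arity $O(\log(N/\varepsilon))$, known to inverse-polynomial accuracy, thus determine every atom of arity $N$ to within $\varepsilon$.

The proof grades signed differences of beliefs by how visible they are in the near future. Visibility can double with each block of observations, so the direct bound on $\Delta_N$ grows exponentially in $N$. Lem. 1 limits the number of directions that do not contract. A determinant argument then finds a wide range of visibility levels that, for most observed blocks, contains none of these directions. A difference that climbs through this range loses almost all its mass, and the small amounts that get through add up only linearly in $N$.

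## 5 Construction of the Monitor

We first show that polynomially many beliefs suffice to approximate almost all others. We then learn an automaton by merging histories, and finally run it online.

### 5.1 Covering the Beliefs

**Lemma 2.** *Let $B_0=4m^{2b}(1+32m^b)^D$. For every POMC in $\mathcal C(m,\tau)$ and every $j\ge1$, there is a set $\mathcal N\subseteq\ell_1(Q)$ of size at most $B_0^j$ such that every distribution $x$ on $Q$ satisfies*

$$\sum_{w\in\Sigma^{jb}}\|xK_w\|\cdot\operatorname{dist}(x^w,\mathcal N)\le2\cdot2^{-j}.$$

The learner never constructs $\mathcal N$. It uses only the bound on its size.

### 5.2 The Learner

For an integer $j\ge1$, set

$$\eta=2^{-j},\quad L=2jb,\quad J=\lceil N/L\rceil,\quad B=B_0^{2j}/\eta,\quad B'=(B+1)^2Bm^{2L}/\eta^4.$$

A *sample* is a segment of the run consisting of $J$ blocks $V_1,\ldots,V_J\in\Sigma^L$. Each sample is preceded by a gap that lets the chain mix.

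> **Algorithm 1 (Learner).** For $i=0,\ldots,J-1$, build layer $i$ as follows.
>
> 1. The *candidate* of a sample is $Y_i=(S_{i-1},V_i)$, where $S_{i-1}$ is the state reached on $V_1\ldots V_{i-1}$. For $i=0$ there is a single candidate $Y_0$.
> 2. From $B'$ new samples, compute for each possible candidate $y$ the empirical law $\hat g_y$ of $V_{i+1}$ given $Y_i=y$. Use the uniform law if $y$ does not occur.
> 3. Take $B$ further samples. Their candidates are the states of layer $i$.
> 4. Send each candidate $y$ to a state $s$ that minimizes $\mathrm{TV}(\hat g_y,\hat g_s)$. This defines $S_i$ as a function of $Y_i$. State $s$ emits the next block with law $\hat g_s$.
>
> Add one final state $S_J$. Unfold each block emission into a tree of single symbols, and truncate at depth $N$.

**Theorem 2.** *There is an integer $1\le a\le m^{O(\tau)}$ such that the following holds for all $N\ge1$ and $\varepsilon\in(0,1]$. With $j$ and the gaps chosen from $m,\tau,N,\varepsilon$, Alg. 1 uses at most $(2N/\varepsilon)^a$ observations and operations. On a single run of any POMC in $\mathcal C(m,\tau)$, it outputs an automaton whose expected total variation distance from the stationary law of $W_{1..N}$ is at most $\varepsilon$.*

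### 5.3 The Complete Monitor

Histories of logarithmic length are too short, by Ex. 1. Histories of polynomial length suffice.

**Lemma 3.** *For a POMC in $\mathcal C(m,\tau)$ with $X_0\sim\pi$, and all $h,n\ge1$,*

$$\mathbb E\,\mathrm{TV}\Big(\mathbb P(W_{h+1..h+n}\in\cdot\mid X_0,W_{1..h}),\ \mathbb P(W_{h+1..h+n}\in\cdot\mid W_{1..h})\Big)\le\sqrt{\frac{3n\tau\ln m}{2h}}.$$

> **Algorithm 2 (Monitor for an atom $f$ of arity $n$).** For each power of two $T$, let $N$ be the largest integer with $(6N^2)^a\le T$. If $N\ge n$, do the following.
>
> 1. At time $T$, learn from $W_{1..T}$ an automaton of depth $3N$ with $\varepsilon=1/N$.
> 2. At each time $t\in[2T,4T)$, let $s=N(\lfloor t/N\rfloor-1)$. Let $\hat P_t$ be the automaton's law of the next $n$ symbols after it reads $W_{s+1..t}$.
>
> At all remaining times, let $\hat P_t$ be uniform. Output the interval centered at the $\hat P_t$-expectation of $f$, with the radius given below.

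**Theorem 3 (Solution of Prob. 1).** *Let $P_t$ be the conditional law of $W_{t+1..t+n}$ given $W_{1..t}$, and let $c'=1/(4a)$. There is $C'$, computable from $m,\tau$, such that on every POMC in $\mathcal C(m,\tau)$,*

$$\mathbb E\,\mathrm{TV}(P_t,\hat P_t)\le C'\sqrt n\;t^{-c'}\qquad\text{for all }t,n\ge1.$$

*Hence Alg. 2 solves Prob. 1 with radius $2C'\sqrt n\,t^{-c'}/\delta$. For a fixed atom, it uses $O(1)$ amortized arithmetic operations and table look-ups per observation.*

Because the bound is in total variation, one event of probability $1-\delta$ covers all atoms of arity at most $n$. General BSEs then follow by interval arithmetic as in [11], with no union bound.

## 6 Limits of Predictive Monitoring

### 6.1 The Exponent

In the *noisy $k$-XOR problem* with bias $\theta$, each sample consists of independent uniform indices $v_1,\ldots,v_k\in[n]$ and a sign $y$. In the planted case, $y$ has conditional mean $\theta\,h(v_1)\cdots h(v_k)$ for a secret uniform $h\colon[n]\to\{\pm1\}$. In the null case, $y$ is an independent uniform sign. We take $n$ to be a power of two.

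The standard hardness hypothesis (see [2, 6]) is that for fixed $k\ge3$, $\theta\in(0,1)$, and $\gamma<k/2$, no polynomial-time algorithm distinguishes the two cases with constant advantage from $O(n^\gamma)$ samples.

**Theorem 4.** *For $m\ge8$ and $\tau\ge10$, there is $k=m^{\Omega(\tau)}$ with the following properties.*

*(a) The inequality of Thm. 1 fails for every $c>2/k$, whatever the constant $C$.*

*(b) Under the noisy $k$-XOR hypothesis, there are a unary atom and a $\delta>0$ for which no polynomial-time monitor solves Prob. 1 with radius $O(t^{-c'})$ for any $c'>2/k$.*

Alg. 2 works with any learner that satisfies Thm. 2. Under the same hypothesis, every such learner therefore has $a\ge k/8$.

### 6.2 Role of the Hidden Mixing Time

For estimating stationary expectations, it is enough that the observations mix. For forecasting, even a very strong assumption of this kind is insufficient. Call a POMC *observably mixed* if the law of $W_2W_3\ldots$ is the same from every initial state. Its stationary observation process is then 1-dependent.

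**Theorem 5.** *There is a unary atom over an alphabet of size $32$ such that the following holds for all large $t$. No monitor, whatever its running time, covers $\varphi_t(f)$ with probability at least $5/6$ on all observably mixed stationary POMCs using intervals of radius less than $1/(40\sqrt{\log_2t})$.*

## 7 Conclusion

A mixing bound was introduced into fairness monitoring to make a concentration inequality applicable. We showed that it also makes the observable behavior of a POMC learnable in polynomial time, whatever the number of hidden states, and that this yields monitors for future fairness. Under the noisy $k$-XOR hypothesis, the best exponent is $m^{\Theta(\tau)}$. It remains open whether data-dependent intervals can be much narrower on benign systems, and whether the results extend to time-varying chains.

## A Proofs of Claims in Sec. 4

### A.1 Proof of Lem. 1

Write

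$$M^\tau=G+R,\qquad G(q,q')=\min\{M^\tau(q,q'),\pi(q')\}. \tag{3}$$

The matrix $R$ is nonnegative, with row sums at most $1/4$. Let $H=M^{2\tau}-R^2=GM^\tau+RG$. Its row sums are at least $15/16$, and $0\le H(q,q')\le2\pi(q')$.

For $u\in\Sigma^{2\tau}$, put $H_u(q,q')=K_u(q,q')H(q,q')/M^{2\tau}(q,q')$, with $0/0=0$. Then $0\le H_u\le K_u$ and $\sum_uH_u=H$. The matrices $K_uK_v-H_uH_v$ are nonnegative, and their sum has row sums at most $1-(15/16)^2\le1/8$. Hence

$$\sum_{u,v\in\Sigma^{2\tau}}\|x(K_{uv}-H_uH_v)\|\le\|x\|/8.$$

We can write $xH_u=g\pi$, a pointwise product, where $g$ depends linearly on $x$ and $|g|\le2\|x\|$. Define $T_v$ on $L^2(\pi)$ by $(g\pi)H_v=(gT_v)\pi$. Its kernel with respect to $\pi$ is $H_v(q,q')/\pi(q')\in[0,2]$, so its Hilbert–Schmidt norm is at most $2$. Truncating its singular value decomposition gives $\tilde T_v$ of rank at most $D$, within $2/\sqrt D$ of $T_v$ in operator norm.

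Set $xF_{uv}=(g\tilde T_v)\pi$. The $L^1(\pi)$-norm is at most the $L^2(\pi)$-norm, so $\|xH_uH_v-xF_{uv}\|\le4\|x\|/\sqrt D$. The sum of these errors over the $m^b$ words $uv$ is at most $\|x\|/8$. Thus $E_a=K_a-F_a$ satisfies the claim. ∎

### A.2 Proof of Thm. 1

**Setup.** We work on the disjoint union of the two state sets, where Lem. 1 holds with rank $2D$. Let $j$ be the least positive integer with $4^j\ge128jD$, and put

$$d=2jD,\qquad\epsilon=4^{-j},\qquad n_0=(j+1)b,\qquad I=32d(2j+1).$$

Then $64d\epsilon\le1$, and $d,n_0,I\le m^{O(\tau)}$.

In this proof, a *block* is a word $w=a_0a_1\ldots a_j$ of length $n_0$, with each $a_i\in\Sigma^b$. Define

$$V_w=\sum_{i=1}^j\operatorname{range}(F_{a_i})\,K_{a_{i+1}\ldots a_j},\qquad e_w(x)=xK_{a_0}E_{a_1}\cdots E_{a_j}.$$

The space $V_w$ has dimension at most $d$ and does not depend on $a_0$. The identity

$$K_{a_1}\cdots K_{a_j}-E_{a_1}\cdots E_{a_j}=\sum_{i=1}^jE_{a_1}\cdots E_{a_{i-1}}F_{a_i}K_{a_{i+1}\ldots a_j}$$

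and Lem. 1 give

$$xK_w-e_w(x)\in V_w,\qquad\sum_w\|e_w(x)\|\le\epsilon\|x\|. \tag{4}$$

A *family* is a finite indexed collection $z=(z_v)_v$ of vectors, and a single vector is a family with one member. We extend every seminorm to families by summing over the members. Let $zK=(z_vK_w)_{v,w}$, where $w$ ranges over blocks. This map is linear, and $\|zK\|\le\|z\|$.

Define the seminorms

$$\sigma(x)=\Big|\sum_qx(q)\Big|,\qquad p(x)=\sum_{i\ge0}2^{-i-1}\sigma(xK^i).$$

The seminorm $p$ measures visibility in the near future. Since $\sum_wK_w$ is stochastic, $\sigma(xK^i)$ is nondecreasing in $i$. Therefore

$$\sigma(z)\le p(z)\le\|z\|,\qquad p(zK)\le2p(z). \tag{5}$$

**Step 1: a gap in the visibility levels.** *For every $\beta\in(0,1)$ there is $\eta\in[\beta^{I-1},1]$ such that every family $z$ admits a decomposition $zK=u+e$ with*

$$\|e\|+\frac{p(u)}{\beta\eta}\le\frac{\|z\|}3+4d\,\frac{p(z)}\eta. \tag{6}$$

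For $0\le i\le I$, define the $K$-functionals of real interpolation, and associated norms, by

$$\nu_i(y)=\inf_u\big(\|y-u\|+\beta^{-i}p(u)\big),\qquad|y|_i=\nu_i(y)+\epsilon\|y\|.$$

Each $\nu_i$ is a seminorm, bounded by both $\|\cdot\|$ and $\beta^{-i}p$. The norms $|\cdot|_i$ are nondecreasing in $i$ and lie between $\epsilon\|\cdot\|$ and $2\|\cdot\|$. Call a block $w$ *bad at $i$*, for $i<I$, if $|y|_{i+1}>2d\,|y|_i$ for some $y\in V_w$. Otherwise call it *good*.

We claim that each block is bad at no more than $d(2j+1)$ indices. We may assume $d'=\dim V_w\ge1$. Fix a determinant on $V_w$, and let $\Lambda_i$ be the maximum of $|\det(y_1,\ldots,y_{d'})|$ over vectors in the unit ball of $|\cdot|_i$. This sequence is nonincreasing, and $\Lambda_0/\Lambda_I\le(2/\epsilon)^d=2^{d(2j+1)}$.

Suppose $w$ is bad at $i$. Take a basis $y_1,\ldots,y_{d'}$ attaining $\Lambda_{i+1}$, and a vector $y$ with $|y|_i=1$ and $|y|_{i+1}>2d$. Some coordinate of $y$ in this basis exceeds $2$ in absolute value. Replacing the corresponding basis vector by $y$ shows that $\Lambda_i>2\Lambda_{i+1}$. This proves the claim.

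By averaging, there is $i<I$ such that the probabilities of a bad block under the two stationary laws sum to at most $2d(2j+1)/I=1/16$. Fix this $i$ and let $\eta=\beta^i$. Badness does not depend on the first $4\tau$ symbols. By (2), from *every* initial state the first block is bad with probability at most $1/16+1/16$. So for every vector $x$,

$$\sum_{w\text{ bad}}\nu_{i+1}(xK_w)\le\sum_{w\text{ bad}}\|xK_w\|\le\|x\|/8.$$

For a good block, apply the definition to $y=xK_w-e_w(x)\in V_w$:

$$\begin{aligned}\nu_{i+1}(xK_w)&\le\|e_w(x)\|+2d\big(\nu_i(y)+\epsilon\|y\|\big)\\&\le2d\,\nu_i(xK_w)+2d\epsilon\|xK_w\|+6d\|e_w(x)\|.\end{aligned}$$

By (4) and (5), the sum over good blocks is at most $4d\,p(x)/\eta+8d\epsilon\|x\|$. Since $8d\epsilon\le1/8$, we obtain

$$\nu_{i+1}(xK)\le\|x\|/4+4d\,p(x)/\eta.$$

For $x\ne0$, choose decompositions within a total of $\|x\|/12$ of the infima defining the left side. For $x=0$, use the zero decomposition. Doing this for every member of $z$ gives (6).

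**Step 2: little mass crosses the gap.** Fix an integer $g\ge1$, and set $\mu=8^{-g}/(3d)$ and $\beta=2^{-g}\mu$. Take $\eta$ from Step 1, and write $\tilde p=p/\eta$.

*If $\|z\|\le1$ and $\tilde p(z)\le\mu$, then $zK^g=u+e$ with $\tilde p(u)\le\mu$ and $\|e\|\le2^{-g}$.*

Let $z_0=z$, and use (6) to write $z_iK=u_i+z_{i+1}$ for $i<g$. We show by induction that $\|z_i\|\le2^{-i}$ and $\tilde p(z_i)\le4^i\mu$. Given these bounds for some $i<g$, the right side of (6) is at most

$$2^{-i}\big(\tfrac13+4d\,8^i\mu\big)\le2^{-i}\big(\tfrac13+\tfrac16\big)=2^{-i-1}.$$

Thus $\|z_{i+1}\|\le2^{-i-1}$ and $\tilde p(u_i)\le2^{-i-1}\beta$. By (5), also $\tilde p(z_{i+1})\le2\cdot4^i\mu+\beta\le4^{i+1}\mu$, which completes the induction.

Now take $e=z_g$ and $u=\sum_{i<g}u_iK^{g-1-i}$. Then $zK^g=u+e$, and (5) gives $\tilde p(u)\le2^g\beta=\mu$.

**Step 3: iteration.** Let $x=\frac12(\lambda,-\lambda')$, where $\lambda,\lambda'$ are the two initial distributions. Then $\|x\|=1$ and $\sigma(xK^i)=\Delta_{in_0}$.

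Suppose that $p(x)\le\beta^I$, which implies $\tilde p(x)\le\mu$. Put $A_r=(1+2^{-g})^r$. We claim that for every $r\ge0$,

$$xK^{gr}=u^{(r)}+e^{(r)},\qquad\|u^{(r)}\|\le A_r,\quad\tilde p(u^{(r)})\le A_r\mu,\quad\|e^{(r)}\|\le A_r-1.$$

For $r=0$, take $u^{(0)}=x$. For the inductive step, apply Step 2 to $u^{(r)}/A_r$. This gives $u^{(r)}K^g=u^{(r+1)}+e$ with $\tilde p(u^{(r+1)})\le A_r\mu$ and $\|e\|\le2^{-g}A_r$. Because $K$ does not increase the norm, $\|u^{(r+1)}\|\le A_{r+1}$, and $e^{(r+1)}=e^{(r)}K^g+e$ has norm at most $A_{r+1}-1$.

If $N\le2^g$, then $A_N\le3$ and $A_N-1\le2N2^{-g}$. Using (5) and $\eta\le1$, we get

$$\Delta_N\le\sigma(xK^{gN})\le A_N\mu+A_N-1\le3N2^{-g}.$$

The bound $\Delta_N\le3N2^{-g}$ is trivial if $N>2^g$ or $g\le0$. Since $\beta=16^{-g}/(3d)$, it therefore holds for every integer $g$ with $16^{-g}\ge3d\,p(x)^{1/I}$. Take the largest such $g$, or let $g\to\infty$ if $p(x)=0$. This yields

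$$\Delta_N\le6(3d)^{1/4}N\,p(x)^{1/(4I)}.$$

Finally, $p(x)\le\Delta_\ell+2^{-\ell/n_0}\le2(\Delta_\ell+2^{-\ell})^{1/n_0}$. The theorem follows with $c=1/(4In_0)$ and $C=12(3d)^{1/4}$. ∎

## B Proofs of Claims in Sec. 5

### B.1 Proof of Lem. 2

Let $A=m^b$. For each $a\in\Sigma^b$, the set $\{xF_a:\|x\|\le1\}$ lies in a ball of radius $2$ in a normed space of dimension at most $D$. It therefore has a $1/(8A)$-net $\mathcal Y_a$ of size at most $(1+32A)^D$.

Let $\|x\|\le1$. By Lem. 1, there are $y_a\in\mathcal Y_a$ with $\sum_a\|xK_a-y_a\|\le3/8$. Round each $\|xK_a-y_a\|$ up to a positive multiple $r_a$ of $1/(8A)$. Then

$$xK_a=y_a+r_ax_a,\qquad\|x_a\|\le1,\qquad\sum_ar_a\le1/2.$$

Each $r_a$ belongs to a fixed set $\mathcal R$ of $4A$ numbers.

Assign the set $\{0\}$ to the empty word, and define recursively

$$\mathcal N_{aw}=\{yK_w+rz:\ y\in\mathcal Y_a,\ r\in\mathcal R,\ z\in\mathcal N_w\}.$$

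Then $\operatorname{dist}(xK_{aw},\mathcal N_{aw})\le r_a\operatorname{dist}(x_aK_w,\mathcal N_w)$. Induction on $j$ gives

$$\sum_{w\in\Sigma^{jb}}\operatorname{dist}(xK_w,\mathcal N_w)\le2^{-j}.$$

The union of these sets $\mathcal N_w$ has at most $B_0^j$ elements. Let $\mathcal N$ consist of their normalizations $\bar z=z/\|z\|$, with $\bar0=0$. The lemma follows from the inequality $\|v\|\cdot\|\bar v-\bar z\|\le2\|v-z\|$. ∎

### B.2 Proof of Thm. 2

First suppose that the samples are independent and stationary. Let $V_1,\ldots,V_J$ be one more independent sample, with candidates $Y_i$ and states $S_i$. Its conditional laws below are taken with the training data fixed. Expectations also average over the training data.

**One layer.** Condition on the layers before layer $i$. For a candidate $y$ of positive probability, condition further on $Y_i=y$, and let

- $x_y$ be the law of the hidden state at the end of block $i$;
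- $g_y$ be the law of $V_{i+1}$;
- $\rho_y$ be the law of $V_{i+1}\ldots V_J$.

By the Markov property, $g_y$ and $\rho_y$ are observation laws of the POMC started from $x_y$. The test candidate $Y_i$ and the $B$ candidates drawn in step 3 are independent and identically distributed. They are also independent of the estimates in step 2.

For $i\ge1$ and $y=(s,v)$, the vector $x_y$ is the belief after $v$, starting from the law of the hidden state given $S_{i-1}=s$. Lem. 2, applied with $2j$, gives a set $\mathcal N$ with $|\mathcal N|\le\eta B$ and $\mathbb E\operatorname{dist}(x_{Y_i},\mathcal N)\le2\eta^2$.

Assign each candidate whose vector is within $\eta$ of $\mathcal N$ to a nearest point of $\mathcal N$. The test candidate is unassigned with probability at most $2\eta$. Let $r_z$ be the probability of being assigned to $z$. The probability that the test candidate is assigned to a point that receives none of the $B$ states is

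$$\sum_{z\in\mathcal N}r_z(1-r_z)^B\le|\mathcal N|/B\le\eta.$$

So with probability at least $1-3\eta$, some state $s$ has $\|x_{Y_i}-x_s\|\le2\eta$, and hence $\mathrm{TV}(g_{Y_i},g_s)\le\eta$. For $i=0$ this conclusion is trivial.

The pair $(Y_i,V_{i+1})$ takes at most $Bm^{2L}$ values. Its empirical law therefore has expected total variation error at most $\frac12\sqrt{Bm^{2L}/B'}$. By (1),

$$\mathbb E\,\mathrm{TV}(g_{Y_i},\hat g_{Y_i})\le\eta^2/(B+1).$$

By Markov's inequality and a union bound, with probability at least $1-\eta$ the estimates for $Y_i$ and all $B$ states are accurate to within $\eta$.

Both events hold with probability at least $1-4\eta$. In that case, step 4 ensures $\mathrm{TV}(\hat g_{Y_i},\hat g_{S_i})\le3\eta$. It follows that $\mathrm{TV}(g_{Y_i},\hat g_{S_i})\le4\eta$ and $\mathrm{TV}(g_{Y_i},g_{S_i})\le5\eta$. Apply Thm. 1 with $\ell=L$ to the initial distributions $x_{Y_i}$ and $x_{S_i}$, noting that $2^{-L}\le\eta$. We obtain

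$$\mathbb E\,\mathrm{TV}(g_{Y_i},\hat g_{S_i})\le8\eta,\qquad\mathbb E\,\mathrm{TV}(\rho_{Y_i},\rho_{S_i})\le\xi:=CJL(6\eta)^c+4\eta. \tag{7}$$

**Adding up the layers.** Let $\hat\rho_s$ be the law of the remaining blocks generated by the automaton from state $s$. Put $e_i=\mathbb E\,\mathrm{TV}(\rho_{Y_i},\hat\rho_{S_i})$, with $e_J=0$.

Let $\bar\rho_s$ be the true law of the remaining blocks given $S_i=s$. It is the conditional average of $\rho_{Y_i}$ given $S_i=s$. Convexity and (7) give $\mathbb E\,\mathrm{TV}(\bar\rho_{S_i},\rho_{S_i})\le\xi$, and hence $\mathbb E\,\mathrm{TV}(\rho_{Y_i},\bar\rho_{S_i})\le2\xi$.

Next compare $\bar\rho_{S_i}$ with $\hat\rho_{S_i}$. By convexity and (7), their laws of the first block differ by at most $8\eta$ in expectation. Given that block, their conditional laws are $\rho_{Y_{i+1}}$ and $\hat\rho_{S_{i+1}}$. Therefore $e_i\le2\xi+8\eta+e_{i+1}$, and the expected error of the automaton is at most

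$$e_0\le J(2\xi+8\eta)=O\big(CN^2jb\,2^{-cj}\big).$$

This is at most $\varepsilon/2$ for some $j\le m^{O(\tau)}\log_2(2N/\varepsilon)$.

**A single run.** The algorithm uses $n_s=J(B+B')$ samples. Before each one, skip $\tau\lceil\log_2(2n_s/\varepsilon)\rceil$ observations. By (2) and the Markov property, the joint law of the samples is within $\varepsilon/2$ of that of independent stationary samples. The expected error is thus at most $\varepsilon$.

The numbers of observations and operations are polynomial in $N,B,B',m^L$, and $\log(2/\varepsilon)$. Since $\log B_0\le m^{O(\tau)}$, they are at most $(2N/\varepsilon)^{m^{O(\tau)}}$. ∎

### B.3 Proof of Lem. 3

Cut the path into segments of $\tau$ steps, and recall (3). Given the path, mark a segment from $q$ to $q'$ with probability $G(q,q')/M^\tau(q,q')$, independently of the others. Let $Z$ be the index of the first marked segment. From any initial state $q$, we have $\mathbb P_q(Z>i)\le4^{-i}$, so $\mathbb E_qZ\le4/3$. Moreover,

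$$\mathbb P_q(Z=i,\,X_{i\tau}=q')=(R^{i-1}G)(q,q')\le\pi(q').$$

Write $P_\pi$ for stationary word probabilities, with value $1$ on the empty word. It follows that $\mathbb P_q(Z=i,\,W_{1..N}=w)\le P_\pi(w_{i\tau+1..N})$.

Compare this joint law with the probability distribution

$$(i,w)\longmapsto2^{-i}m^{-\min(i\tau,N)}P_\pi(w_{i\tau+1..N}).$$

The Kullback–Leibler divergence is at most $\mathbb E_qZ\cdot(\ln2+\tau\ln m)\le3\tau\ln m$. The comparison law does not depend on $q$, so $I(X_0;W_{1..N})\le3\tau\ln m$ for every $N$.

By the chain rule, the numbers

$$\iota_i=H(W_{i+1}\mid W_{1..i})-H(W_{i+1}\mid X_0,W_{1..i}),\qquad i\ge0,$$

sum to at most $3\tau\ln m$. The first entropy is nonincreasing in $i$ by stationarity. The second is nondecreasing, as one sees by conditioning also on $X_1$ and shifting time. Hence $\iota_i\le3\tau\ln m/h$ for $i\ge h$, and

$$I(X_0;W_{h+1..h+n}\mid W_{1..h})\le3n\tau\ln m/h.$$

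Pinsker's and Jensen's inequalities finish the proof. ∎

### B.4 Proof of Thm. 3

For large $t$ we have $N=\Theta(t^{1/(2a)})$. For small $t$, or when $N<n$, the claimed bound is at least $1$ if $C'$ is large enough. So assume $N\ge n$. Then $h=t-s\in[N,2N)$, $h+n\le3N$, and $s\ge3T/2$.

Let $P_t^\circ$ be the law of $W_{t+1..t+n}$ given $(X_s,W_{s+1..t})$. By the Markov property, $P_t=\mathbb E[P_t^\circ\mid W_{1..t}]$. Since $\hat P_t$ is a function of $W_{1..t}$, convexity gives

$$\mathbb E\,\mathrm{TV}(P_t,\hat P_t)\le\mathbb E\,\mathrm{TV}(P_t^\circ,\hat P_t).$$

The right side is the expectation of a $[0,1]$-valued function of the automaton, $X_s$, and $W_{s+1..t}$. By (2), it changes by at most $2^{-\lfloor T/(2\tau)\rfloor}$ if we make $X_s$ stationary and independent of the automaton.

After this change, compare both laws with the stationary forecast given $W_{s+1..t}$. Lem. 3 bounds the distance from $P_t^\circ$. Thm. 2 and (1) bound the distance from $\hat P_t$. Altogether,

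$$\mathbb E\,\mathrm{TV}(P_t,\hat P_t)\le2^{-\lfloor T/(2\tau)\rfloor}+\sqrt{\frac{3n\tau\ln m}{2N}}+\frac2N\le C'\sqrt n\,t^{-1/(4a)}.$$

The expectations of $f$ differ by at most $2\,\mathrm{TV}(P_t,\hat P_t)$, so Markov's inequality gives the stated coverage.

Learning at time $T$ takes at most $T$ operations. Tabulating the forecast of $f$ at every automaton state takes $O(nm^nT)$ more. Since $T$ doubles, the amortized cost is constant for a fixed atom. To maintain the state reached on $W_{s+1..t}$, start a pointer at every multiple of $N$ and discard it after $2N$ steps. Only a constant number of pointers are active at any time. ∎

## C Proofs of Claims in Sec. 6

### C.1 Proof of Thm. 4

**Construction.** Let

$$u=\lfloor\log_2(m-6)\rfloor,\qquad r=\tau-5,\qquad k=\lfloor(2^{ur}-1)/r\rfloor-1,\qquad\alpha=1/(48\tau).$$

Then $k\ge5$ and $k=m^{\Omega(\tau)}$. Choose nonzero $a_1,\ldots,a_{k+1}\in(\mathbb F_2^u)^r$ in distinct orbits of the cyclic shift, and write $\chi_a(s)=(-1)^{\langle a,s\rangle}$. Let $n=2^L$ be large, and let $h\colon\{0,1\}^L\to\{\pm1\}$.

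The alphabet contains the *keys* $\kappa\in\mathbb F_2^u$ and six further symbols: two digits, $\mathsf{end}$, $\mathsf{set}$, $+$, and $-$. The atom has $f(\pm)=\pm1$ and is zero elsewhere.

The POMC $\mathcal M_h$ stores its last symbol and a register $s\in(\mathbb F_2^u)^r$. It is either idle or recording a string of digits. It starts idle with a uniform register. An idle state does one of the following.

- With probability $\alpha/n$, it emits $\mathsf{set}$ and draws $s$ uniformly subject to $\chi_{a_1}(s)=1$.
- With probability $\alpha/n$, it makes a *measurement*: it emits the sign $\chi_{a_{k+1}}(s)$ and draws $s$ uniformly.
- With probability $\alpha$, it starts a record by emitting and storing a uniform digit.
- Otherwise, it emits a uniform key $\kappa$ and replaces $s$ by $(s_2,\ldots,s_r,s_1+\kappa)$.

A recording state emits and stores another uniform digit with probability $1/2$. Otherwise it emits $\mathsf{end}$, clears the record $v$, and becomes idle. A record leaves the register unchanged unless $|v|=L$. In that case we call it a *gate*. At the end of a gate, the chain draws a hidden uniform $i\in[k]$, and then a uniform new register $s'$ subject to

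$$\chi_{a_{i+1}}(s')=h(v)\,\chi_{a_i}(s).$$

Let $\mathcal M_0$ be the same POMC, except that gates draw $s'$ uniformly.

**Mixing.** From any state, the chain becomes idle within four steps with probability at least $15/16$. Except with probability $3\alpha\tau=1/16$, all steps taken from idle states during the first $\tau$ steps are key steps. When both events occur, the last $r+1$ steps are key steps. The first $r$ of them make the register uniform. The final state then has the law $U$ of an idle state with a uniform register and an independent uniform key as its label.

Thus every row of $M^\tau$ dominates $\frac78U$. By Doeblin's theorem a stationary distribution exists, and it also dominates $\frac78U$. So $\mathcal M_h,\mathcal M_0\in\mathcal C(m,\tau)$.

**Observations.** The *skeleton* is the observed path with the signs of the measurements erased. It evolves independently of the register and has the same law in all these POMCs. In $\mathcal M_h$, given the observations so far, the register has density $1+\beta\chi_a$ with respect to the uniform law, where either $\beta=0$ or $a$ is a cyclic shift of some $a_i$. This follows by induction:

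- A key shifts $a$ cyclically and multiplies $\beta$ by a sign determined by $a$ and the key.
- The symbol $\mathsf{set}$ gives $(a,\beta)=(a_1,1)$, and a measurement gives $\beta=0$.
- A gate $v$ gives $(a_{i+1},\beta h(v)/k)$ if $a=a_i$ for some $i\le k$, and gives $\beta=0$ otherwise.

Call time $t$ *armed* if the chain is idle, $a=a_{k+1}$, and $\beta\ne0$. This depends only on the skeleton. At an armed time, exactly $k$ gates $v_1,\ldots,v_k$ have occurred since the last $\mathsf{set}$, and

$$\beta=\zeta\,k^{-k}h(v_1)\cdots h(v_k),\qquad\varphi_t(f)=\alpha\beta/n, \tag{8}$$

where the sign $\zeta$ is computable from the skeleton. Given the skeleton, the measurements are independent. Those made directly after an armed time have mean $\beta$, and all others are fair. In $\mathcal M_0$, all measurements are fair.

**Armed times have constant probability.** Starting from an idle state, the skeleton consists of independent *rounds*, each a single key, $\mathsf{set}$, measurement, or complete record. We call $\mathsf{set}$, measurements, and gates *events*. Each of these three types has probability $\alpha/n$ per round.

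A *quiet stretch* is a sequence of rounds that contains no event, lasts at most $n$ steps, and has a number of keys divisible by $r$. For large $n$, with probability at least $1/2$, the first $n/4$ rounds contain no event, last at most $n$ steps, and contain at least $n/8$ keys. This follows from a union bound and the law of large numbers. In that case at least $n/(8r)$ of their prefixes are quiet stretches. So the probabilities of all quiet stretches sum to at least $n/(16r)$.

Consider the sequences that consist of $\mathsf{set}$ and $k$ gates, each followed by a quiet stretch. Each ends at an armed time and lasts at most $t_0=2(k+1)n$ steps. Their probabilities sum to at least $(\alpha/(16r))^{k+1}$. The chain is idle at any given time with probability at least $1/2$, and two different such sequences cannot end at the same time on one path. Hence every $t\ge t_0$ is armed with probability at least

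$$p_0=\tfrac12\big(\alpha/(16r)\big)^{k+1},$$

which does not depend on $n$.

**Part (a).** Compare $\mathcal M_h$ with $\mathcal M_0$, and take $\ell=kL$, so that $2^{-\ell}=n^{-k}$. Their first $\ell$ observations can be coupled to agree unless $k$ of the first $\ell$ rounds are gates. Thus $\Delta_\ell\le(\ell/n)^k$.

The statistic

$$\mathbf 1[t_0\text{ is armed}]\cdot\zeta\,h(v_1)\cdots h(v_k)\,f(W_{t_0+1})$$

has mean at least $p_0\alpha k^{-k}/n$ under $\mathcal M_h$, and mean zero under $\mathcal M_0$. So $\Delta_{t_0+1}=\Omega(1/n)$. The inequality of Thm. 1 would give $1/n=O\big(n(\ell/n)^{kc}\big)$. As $n\to\infty$, this forces $c\le2/k$.

**Part (b).** Let $\delta=p_0/4$, and suppose a polynomial-time monitor has radius $O(t^{-c'})$ with $c'>2/k$. Choose $\gamma$ with $\max(1,1/c')<\gamma<k/2$, and put $t=\lceil n^\gamma\rceil$. For large $n$ we have $t\ge t_0$, and the radius is $o(1/n)$. By (8), if $t$ is armed and the interval covers $\varphi_t(f)$, then its midpoint has sign $\zeta h(v_1)\cdots h(v_k)$.

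Given $t$ samples of noisy $k$-XOR with bias $k^{-k}$, simulate $t$ observations as follows. Generate the skeleton, taking a new sample $(v_1,\ldots,v_k,y)$ at each $\mathsf{set}$. Use its indices as the strings of the next $k$ gates, until a measurement or another $\mathsf{set}$ intervenes. Give all other gates uniform strings. At a measurement directly after an armed time, emit $\zeta y$. At other measurements, emit a fair sign. In the planted case, this is exactly a run of $\mathcal M_h$.

Run the monitor on these observations. If $t$ is armed, the sign $y$ of the current sample has not yet been used, and we set $Z=\zeta y\cdot\operatorname{sign}(\text{midpoint})$. Otherwise we set $Z=0$. In the null case $\mathbb EZ=0$, while in the planted case

$$\mathbb EZ\ge k^{-k}(p_0-2\delta)=k^{-k}p_0/2.$$

Accepting with probability $(1+Z)/2$ gives constant advantage in polynomial time, contradicting the hypothesis. ∎

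### C.2 Proof of Thm. 5

Let $\eta=1/(20\log_2t)$, $\theta=1/(40\sqrt{\log_2t})$, and $h\colon\{0,1\}^*\to\{\pm1\}$. The state holds two signs $B,B'$, a binary string $v$, and the last symbol.

A symbol has five binary components, drawn independently given the state. They are a marker, present with probability $\eta$; two uniform signs $\kappa,\kappa'$; a uniform digit $e$; and a sign $y$ with mean $\theta B$. The state is then updated by

$$(B,B',v)\leftarrow\begin{cases}(B\kappa,\ B'\kappa',\ ve)&\text{without a marker},\\(B'h(v)\kappa,\ \kappa',\ \text{empty string})&\text{with a marker}.\end{cases}$$

In the second case we say that $v$ is *closed*. The atom returns $y$. After two consecutive markers, the law of the state does not depend on the past, so a stationary distribution exists by Doeblin's theorem.

**The POMC is observably mixed.** Condition on $X_0$, on all markers and digits, and on all signs $\kappa,\kappa'$ from time $2$ on. The pair $(B_1,B_1')$ is still uniform. Let $v$ be the string closed at the first marker after time $1$. The state at time $1$ affects $W_2W_3\ldots$ only through $B_1$ and $B_1'h(v)$, which are independent uniform signs. So the law of $W_2W_3\ldots$ does not depend on $X_0$. In particular, we can generate the stationary observations by starting in a fixed state at time $-1$.

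**Lower bound.** Draw the values of $h$ independently and uniformly. Let $\mathcal E$ be the event that

- the last two markers up to time $t$ lie in $[1,t]$, and the last is at most $10/\eta$ steps before $t$; and
- the string $v^*$ closed at the last marker has length at least $2\log_2t$ and differs from all strings closed earlier.

The first condition fails with probability at most $\exp(-10)+o(1)$. The length condition fails with probability at most $1/10+o(1)$. A string of that length matches an earlier one with probability at most $(t+1)/t^2$. Thus $\mathbb P(\mathcal E)\ge4/5$ for large $t$. On $\mathcal E$, the sign $B_t$ is determined by $h$ and $W_{1..t}$, so $\varphi_t(f)=\theta B_t$.

Condition on all markers, digits, and signs $\kappa,\kappa'$, for an outcome in $\mathcal E$, and on all values of $h$ except $h(v^*)$. Then $B_t$ is a uniform sign. It affects $W_{1..t}$ only through at most $10/\eta$ independent signs with means $\pm\theta$. The divergence between the two conditional laws of $W_{1..t}$ is at most

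$$\frac{10}\eta\,\theta\ln\frac{1+\theta}{1-\theta}\le\frac{40\theta^2}\eta=\frac12.$$

By Pinsker's inequality, every guess of $B_t$ is wrong with conditional probability at least $1/4$.

On $\mathcal E$, an interval of radius less than $\theta$ that contains $\varphi_t(f)$ has a midpoint of sign $B_t$. Averaged over $h$, the monitor therefore fails with probability at least $1/5$. For some $h$, it fails with probability greater than $1/6$. ∎
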